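# ON THE DISTRIBUTION AND EFFICIENCY OF THE HALF-SAMPLE MODE

Claude

*Autonomous unpublished manuscript*

**1. Summary.** The half-sample mode is found by keeping the shortest half of a sample, then the shortest half of that half, and so on. We determine its asymptotic distributions for unimodal densities which fall off like a power at the mode. They form a family indexed periodically by $\log n$. At a quadratic mode, such as that of the normal density, we prove that the periodic variation is real: no centering and scaling gives the estimate a nondegenerate limit law. At such a mode we also find the exponential rate of its moderate deviations. Although the estimate has no tuning constant, its local Bahadur efficiency there exceeds 95 percent, measured against an information bound for all estimates which are consistent on this class of densities.

**2. Introduction.** Throughout, $Y_1<\cdots<Y_n$ are the order statistics of $n$ independent observations with distribution function $F$ and a density $f$ which has the following two properties.

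(i) $f$ is nondecreasing to the left of a point $\theta$ and nonincreasing to the right of it.

(ii) For some positive $\gamma_0,\gamma_-,\gamma_+,\beta$, we have $f(\theta\pm t)=\gamma_0-\gamma_\pm t^\beta+o(t^\beta)$ as $t\downarrow0$.

None of these constants is supposed known. We call the mode *quadratic* if

$$f(x)=\gamma_0-\tfrac12\gamma(x-\theta)^2+o(|x-\theta|^2),\qquad\gamma>0.\tag{2.1}$$

Dalenius [6] and Venter [14] estimated $\theta$ by a point of the shortest interval containing a prescribed number of observations. Venter found limit laws for this estimate. His choice of the number depends on $\beta$, and a multiplicative constant is left free even when $\beta$ is known.

Robertson and Cryer [12] proposed iterating the construction, and in its usual form this removes the choice. Put $m_j=\lceil n2^{-j}\rceil$. At step $j\ge1$, keep those $m_j$ consecutive observations, among the $m_{j-1}$ still present, whose range is least. Stop when two remain, and let $\theta_n$ be any point between them. This is the *half-sample mode* of Bickel and Frühwirth [5], who studied its robustness and applications. Consistency of iterated estimates is treated in [12], and Sager [13] gave a bound on their rate. As far as we know, no limit distribution for $\theta_n$ has been published.

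Theorem 1 of Section 4 gives the asymptotic distributions under (i) and (ii). The remaining theorems also assume (2.1). Theorem 2a of Section 6 shows that for $n^{-1/5}\ll\epsilon\ll1$

$$-\log P\{|\theta_n-\theta|>\epsilon\}\sim E(\gamma_0\epsilon)\,\Gamma n\epsilon^5,\qquad\Gamma=\frac{9\gamma^2}{640\gamma_0}.\tag{2.2}$$

Here $E$ is a universal nonconstant function with $E(2x)=E(x)$ and $0.95<E\le1$. Theorem 2b shows that $\Gamma$ is an information bound in Bahadur's sense. In that sense a single shortest interval has efficiency zero under Venter's conditions for consistency. Theorem 3 of Section 7 deduces that $\theta_n$ has no limit law. The bounds on $E$ come from a nonconvex variational problem over nested intervals, treated in Section 5.

The closest earlier work besides [14] is that of Arias-Castro, Qiao and Zheng [1]. They showed that a recursively refined histogram attains the minimax rate $n^{-1/(2\beta+1)}$, and our Lemma 1 follows their idea of summing error probabilities over scales. Limit laws are known for the first shortest half (see Kim and Pollard [7]) and for the mode of the log-concave maximum likelihood estimate [4]. Moderate deviations of kernel estimates of the mode are studied in [10].

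**3. Localization.** Put $q=F(\theta)$. For $-q<u<1-q$ write

$$H(u)=\gamma_0\{F^{-1}(q+u)-\theta\}=u+\int_0^uw,\qquad w(u)=\frac{\gamma_0}{f(F^{-1}(q+u))}-1.$$

The function $w$ is nonnegative, nonincreasing for $u<0$ and nondecreasing for $u>0$. As $u\to0$,

$$w(u)\sim w_0(u)=c_\pm|u|^\beta,\qquad c_\pm=\gamma_\pm\gamma_0^{-\beta-1},\tag{3.1}$$

where the sign is that of $u$.

Let $\nu$ be the number of observations below $\theta$, and let $D_k=F(Y_{\nu+k})-q$. Thus $\gamma_0(Y_{\nu+k}-\theta)=H(D_k)$. We use exponential spacings as in [14], but separately on each side of $\theta$. Let $S_k$, $k\in\mathbb Z$, be a two-sided walk with standard exponential steps and $S_0=0$. Let $Z$ be another standard exponential variable, with $S,Z,\nu$ independent. We may take

$$D_k=N_+S_k/n\quad(k\ge1),\qquad D_k=N_-(S_k-Z)/n\quad(k\le0),\tag{3.2}$$

where $N_+=n(1-q)/S_{n-\nu+1}$ and $N_-=nq/(Z-S_{-\nu})$. Below, $C$ and $c$ are positive constants which may change from line to line. The usual exponential bounds, with Doob's inequality, give for $0<t\le1$

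$$\begin{aligned}P\{|\nu/n-q|>t\}+P\{|N_\pm-1|>t\}&\le C\exp(-cnt^2),\\ P\{\max\nolimits_{|k|\le m}|S_k-k|>mt\}&\le C\exp(-cmt^2).\end{aligned}\tag{3.3}$$

Define $p\in(0,1)$ by $c_-p^\beta=c_+(1-p)^\beta$, and put $Q(r)=[-pr,(1-p)r]$. Fix $\rho<1$ with $\rho\{1+\min(p,1-p)\}>1$, taking $\rho=\frac34$ when $p=\frac12$. A closed interval of length $L$ is called *central* if it contains $Q(\rho L)$. By the choice of $\rho$, such an interval lies in $Q(2\rho L)$, and hence in every central interval of length $2L$.

If step $j$ keeps $Y_{\nu+k},\dots,Y_{\nu+k+m_j-1}$, write $I_j=[k/n,(k+m_j-1)/n]$. Its length is within $1/n$ of $2^{-j}$.

**LEMMA 1.** *There are constants $j_0,C,c$, depending only on $f$, such that for every step $j\ge j_0$ the inclusion*

$$I_j\supset Q(\rho2^{-j})\tag{3.4}$$

*fails with probability at most $C\exp\{-cn2^{-j(2\beta+1)}\}$.*

PROOF. By (3.1) we can choose $\eta\in(0,\rho)$ so that $Q(2\eta)\subset(-q,1-q)$, $w\le1$ on $Q(2\eta)$, and

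$$w((1-p)r/\rho)-w(-pr/\rho^{1/2})\ge cr^\beta,\qquad0<r\le\eta,\tag{3.5}$$

together with the mirror image of (3.5). Put $L_i=2^{-i}$ and $r_i=\min(\rho L_i,\eta\rho^i)$. Since $\rho>\frac12$,

$$\eta L_i\le r_i\le\rho\min(L_i,r_{i-1}),$$

and $r_i=\rho L_i$ for all $i$ from some $j_0$ on.

Let $\kappa>0$ be a small constant. We may suppose that $nL_j^{2\beta+1}\ge1/\kappa$, since otherwise the assertion follows by enlarging $C$. Use (3.2) and (3.3) and sum over $i\le j$. Outside an event of the stated probability we then have $I_0\supset Q(r_0)$ and

$$|D_k-k/n|\le\kappa L_i^{\beta+1}\quad\text{whenever }i\le j,\ |k|\le2nL_i\text{ and }D_k\text{ is defined}.\tag{3.6}$$

We show by induction that $I_i\supset Q(r_i)$ for $i\le j$.

Assume this for $i-1$, so that (3.6) applies to all observations present at step $i$. Write $L=L_i$, $r=r_i$ and $\Delta=\kappa L^{\beta+1}\ge1/n$. Suppose that the left end of $I_i$ exceeds $-pr$. The block of $m_i$ observations starting at $k=\lceil-npr/\rho^{1/2}\rceil$ is then a competitor at step $i$.

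On the scale of the $D_k$, let the chosen block occupy $[y,y+l]$ and the competitor $[y',y'+l']$. Then

$$|l-L|,\ |l'-L|\le3\Delta,\qquad y\ge-pr-\Delta,\qquad|y'+pr/\rho^{1/2}|\le2\Delta.$$

The difference of their ranges, multiplied by $\gamma_0$, is

$$\int_{y'+l'}^{y+l}(1+w)-\int_{y'}^y(1+w)\ \ge\ \int_{y'+6\Delta}^y\{w(t+L-3\Delta)-w(t)\}\,dt-12\Delta.\tag{3.7}$$

The integrand on the right is nonnegative for $t\ge0$. For $t<0$ it is at least the left side of (3.5), and these $t$ fill an interval of length at least $pr(\rho^{-1/2}-1)-9\Delta$. Since $r\ge\eta L$, (3.7) is positive when $\kappa$ is small. This contradicts the choice of the block. The right end of $I_i$ is treated in the same way. ∎

We next magnify the sample near $\theta$. Let $\delta=\delta_n\to0$ with $n\delta^{2\beta+1}\ge1$. At the points $t=k/(n\delta)$ put

$$A_n(t)=\delta^{-\beta-1}\{H(D_k)-k/n\},\qquad W_n(t)=(S_k-k)/(n\delta^{\beta+1}).\tag{3.8}$$

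Interpolate linearly, and continue $A_n$ as a constant beyond the sample. Among blocks of equal size, the shortest is the one over which $A_n$ has the least increment. For fixed $M,\eta>0$ and all large $n$,

$$P\Big\{\sup_{|t|\le M}\Big|A_n(t)-W_n(t)-\int_0^tw_0\Big|>\eta\Big\}\le C\exp\{-cn\delta^{2\beta+1}\delta^{-\min(1,\beta)}\}.\tag{3.9}$$

To see this, fix a small $\eta'>0$. By (3.3), outside an event with such a probability, all the indices concerned occur in the sample and satisfy

$$|N_\pm-1|\le\eta'\delta^\beta,\qquad Z\le\eta'n\delta^{\beta+1},\qquad|S_k-k|\le n\delta^{1+\beta/2}.$$

Then $D_k-S_k/n=O(\eta'\delta^{\beta+1})$ and $D_k/\delta=t+o(1)$ uniformly, and (3.1) gives (3.9).

**4. Asymptotic distributions.** Let $A$ be a continuous function. An interval is *best* in a family if it minimizes the increment of $A$ over that family. Fix $a>0$ and an integer $K$. A *chain* for $A$, of base $a$ and height $K$, is a sequence of closed intervals $J_K\supset J_{K-1}\supset\cdots$ with $|J_k|=2^ka$ such that

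- $J_K$ is best among the central intervals of its length;
- for $k<K$, $J_k$ is best among the subintervals of $J_{k+1}$ of its length.

The point common to all the $J_k$ is the *limit* of the chain.

We shall twice use the following observation.

(T) *Suppose that $A$ has exactly one chain, and that $J_K$ is neither the leftmost nor the rightmost central interval. Then, for all small $t$, the only chain of $A(\cdot-t)$ is $(J_k+t)$.*

Indeed, $J_K$ remains the only best interval when the range of central positions is moved slightly, and the later steps commute with translation.

Now suppose that, along some sequence of sample sizes, there are integers $i_n$ with

$$2^{-i_n}/\delta_n\to a.\tag{4.1}$$

Let $\Omega_n$ be the event that (3.4) holds for $j=i_n-K$ and $j=i_n-K-1$. By Lemma 1, for large $n$,

$$P(\Omega_n^c)\le C\exp\{-c(2^Ka)^{2\beta+1}n\delta^{2\beta+1}\},\tag{4.2}$$

with $C,c$ independent of $K$. Put $M=2^{K+2}a$ and $X_n=\gamma_0(\theta_n-\theta)/\delta$.

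**LEMMA 2.** *Let $\mathcal C\subset\mathbb R$ be closed. Let $\mathcal F_N$ be the closure in $C[-M,M]$ of the set of paths $A_n$, $n\ge N$, which arise from samples in $\Omega_n\cap\{X_n\in\mathcal C\}$. Then every path in $\bigcap_N\mathcal F_N$ has a chain of base $a$ and height $K$ whose limit lies in $\mathcal C$.*

PROOF. Such a path $A$ is a uniform limit of paths $A_n$ of the kind described, with $n\to\infty$. Along a subsequence, $\delta^{-1}I_{i_n-k}$ converges for every $k\le K+1$ to an interval $J_k$ of length $2^ka$. Each subinterval of $J_{k+1}$ of length $2^ka$ is a limit of competing blocks, so $J_k$ is best among these subintervals. Both $J_K$ and $J_{K+1}$ are central, so $J_K$ is best among central intervals. Finally $H(D_k)/\delta=t+\delta^\beta A_n(t)$ at $t=k/(n\delta)$. Hence $X_n$ converges to the limit of the chain. ∎

Let $W$ be a two-sided standard Brownian motion, and put

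$$A^*(t)=W(t)+\int_0^tw_0(u)\,du.\tag{4.3}$$

**LEMMA 3.** *Fix $a>0$. With probability one, $A^*$ has exactly one chain of base $a$ and of each height $K$, and the limits $\xi_a^K$ of these chains have a common value $\xi_a$ for all large $K$. The distribution of $\xi_a$ has no atoms, and $\xi_{2a}=\xi_a$.*

PROOF. *Uniqueness.* Suppose that the first tie occurs in the choice of $J_k$. Then some interval $B$ with rational ends lies in the interior of one best interval and is disjoint from another. Call this event $G(k,B)$, and put $h(t)=\int_0^t1_B$.

Let $A\in G(k,B)$ and let $s\ne0$ be small. The path $A+sh$ has the same $J_K,\dots,J_{k+1}$ as $A$. This is because each of these intervals was the only minimizer, and near it the criterion changes by the constant $s|B|$. At step $k$, intervals containing $B$ gain $s|B|$, while intervals disjoint from $B$ gain nothing. Thus $A+sh\notin G(k,B)$.

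It follows that each line in the direction $h$ meets $G(k,B)$ in a countable set. We can write $W=W'+\zeta h$, with $\zeta$ normal and independent of $W'$. Therefore each of the countably many events $G(k,B)$ has probability zero.

*Stabilization.* Suppose that $\sup_{|t|\le2L}|W(t)|\le\kappa L^{\beta+1}$, and take a central interval of length $2L$. Apply the comparison (3.7) with $w_0$ in place of $w$, with $r=\rho L$ and with $\Delta=0$. It shows that over any noncentral subinterval of length $L$, the integral of $w_0$ exceeds that over some competitor by at least $cL^{\beta+1}$. The contribution of $W$ to the difference of increments is at most $4\kappa L^{\beta+1}$.

For small $\kappa$ the best subinterval is therefore central, and so is the best central interval. By the Borel–Cantelli lemma this applies to $L=2^Ka$ for all large $K$. For these $K$ we have $\xi_a^{K+1}=\xi_a^K$. The identity $\xi_{2a}=\xi_a$ follows from $\xi_{2a}^K=\xi_a^{K+1}$.

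*Absence of atoms.* It suffices to treat $\xi_a^K$. Over the range of central positions, the criterion for $J_K$ has the increments of a multiple of Brownian motion with bounded drift. Its minimum is thus almost surely interior, and (T) applies. On bounded intervals the laws of $A^*(\cdot-t)-A^*(-t)$ and $A^*$ are equivalent, by the Cameron–Martin theorem. An atom at $x$ would therefore give an atom at $x+t$ for every small $t$, which is impossible. ∎

**THEOREM 1.** *Assume* (i) *and* (ii), *and put $a_n=n^{1/(2\beta+1)}$. Then*

$$\sup_x\big|P\{\gamma_0a_n(\theta_n-\theta)\le x\}-P\{\xi_{a_n}\le x\}\big|\to0.\tag{4.4}$$

*The law of $\xi_a$ is continuous in $a$. The subsequential limit laws of $\gamma_0a_n(\theta_n-\theta)$ are exactly those of $\xi_a$, $1\le a<2$.*

PROOF. Take $\delta=1/a_n$. By (3.9) and Donsker's theorem, $A_n$ converges in law to $A^*$ on $[-M,M]$. Consider a subsequence satisfying (4.1), and a closed set $\mathcal C$. Apply the portmanteau theorem to $\mathcal F_N$ and let $N\to\infty$. By Lemmas 2 and 3 and (4.2),

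$$\limsup P\{X_n\in\mathcal C\}\le P\{\xi_a^K\in\mathcal C\}+C\exp\{-c(2^Ka)^{2\beta+1}\}.$$

Letting $K\to\infty$ shows that $X_n\to\xi_a$ in law along the subsequence.

Since $\log_2a_n$ tends to infinity with increments tending to zero, every $a>0$ occurs in (4.1). A diagonal choice of sample sizes then shows that the law of $\xi_a$ is continuous in $a$. Every subsequence contains a further one satisfying (4.1). Along it, both distribution functions in (4.4) tend to that of $\xi_a$, and they do so uniformly because the latter is continuous. ∎

*Remarks.* At a quadratic mode $c_-=c_+=c_0$, where $c_0=\gamma/(2\gamma_0^3)$. The increment of $A^*$ over $[t-L/2,t+L/2]$ is then, up to a constant,

$$W(t+L/2)-W(t-L/2)+c_0Lt^2.$$

After rescaling, this is the process in Theorem 3a of [14]. Thus $\xi_a$ results from infinitely many of Venter's minimizations, each confined by the one before and all driven by the same Brownian motion.

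If $\gamma_-=\gamma_+$, every $\xi_a$ is symmetric, and so $P\{\theta_n\le\theta\}\to\frac12$ whatever $\beta$ may be. The method of [8] then applies. Divide the unordered observations into a fixed number $s$ of nearly equal groups. The interval spanned by their half-sample modes covers $\theta$ with probability tending to $1-2^{1-s}$, and its length is $O_P(n^{-1/(2\beta+1)})$. The intervals of [11] are valid in finite samples and without symmetry, but the bound given for their length has an extra logarithmic factor.

**5. A variational problem.** In this section $p=\frac12$. Let $g$ be a function with $g(u)-u^2\in L^2(\mathbb R)$. Its *cost* is $\int\{g(u)-u^2\}^2du$, and its chains are those of the path $\int_0^tg$. Let $\Lambda_K(a)$ be the infimum of the cost over all $g$ having a chain of base $a$ and height $K$ with limit at least $1$. The standard of comparison is

$$\int_{-1/2}^1(u^2-\tfrac14)^2du=\tfrac9{80}.$$

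We shall also use that $\int_{-1/2}^1(u^2-\frac14)\,du=0$.

**LEMMA 4.** *Let $K\ge2$. For $\frac35\le a\le\frac65$,*

$$0.9502<\tfrac{80}9\Lambda_K(a)\le1.\tag{5.1}$$

*Moreover,*

$$\tfrac{80}9\Lambda_K(1)<0.98,\qquad\tfrac{80}9\Lambda_K(\tfrac34)>0.982.\tag{5.2}$$

PROOF. (a) *Upper bounds.* Let $g=\frac14$ on $[-\frac12,1]$ and $g=u^2$ elsewhere. Take $J_k=[1-2^ka,1]$ if $2^ka\le2$, and take $J_k$ symmetric about $0$ otherwise. No value of $g$ inside $J_k$ exceeds a value outside it. Hence this is a chain with limit $1$, and $\Lambda_K(a)\le\frac9{80}$.

For $a=1$ keep the same intervals, but change $g$ on two pieces:

$$g(u)=\tfrac14+\tfrac25(u-\tfrac14)\ \text{ on }(0,\tfrac12),\qquad g(u)=\max\{u^2,g(u+1)\}\ \text{ on }(-1,-\tfrac12).$$

The intervals still form a chain, for the following reasons.

- For $k\ge1$, $J_k$ is still a sublevel set of $g$.
- $[0,1]$ is best in $[-1,1]$, since $g(u-1)\ge g(u)$ on $(0,1)$.
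- $[\frac12,1]$ is best in $[0,1]$, since $\int_y^{1/2}(u-\frac14)\,du\ge0$ for $0\le y\le\frac12$.
- On $[\frac12,1]$, $g$ is constant.

The first change lowers the cost by $\frac1{400}$. The second raises it by at most $\int_0^\infty(\frac1{10}-\frac75s)_+^2ds=\frac1{4200}$. Since $\frac{80}9(\frac1{400}-\frac1{4200})>0.02$, the first part of (5.2) follows.

(b) *Two inequalities.* Fix $g$ and a chain with limit at least $1$. If $\psi\in L^2$ has bounded support and $\int\psi g\le0$, then expanding $\int(g-u^2+\psi)^2\ge0$ gives

$$\text{cost}\ \ge\ \Phi(\psi):=\int(2u^2\psi-\psi^2)\,du.\tag{5.3}$$

Next, suppose that the integral of $g$ over $[y-L,y]$ is at most its integral over $[t-L,t]$ for every $t\in[y_0,y]$. Then $\int_t^y\{g(u)-g(u-L)\}\,du\le0$ for these $t$. Consequently, for every bounded, nonnegative and nondecreasing $h$,

$$\int_{y_0}^yh(u)\{g(u)-g(u-L)\}\,du\le0.\tag{5.4}$$

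(c) *The long intervals.* Suppose that $J_k$ has length $L$ and midpoint $\mu$, and that $[-L/2,L/2]$ is among its competitors. Then $|\mu|\le L$. If $\mu>0$, apply (5.4) with $y_0=L/2$ and $h(u)=L(u-L/2)$, and then apply (5.3). If $\mu<0$, reflect. In both cases

$$\text{cost}\ \ge\ \tfrac23L^2|\mu|^3.\tag{5.5}$$

In proving the lower bounds we may assume that the cost is at most $\frac9{80}$. Then (5.5) gives $|\mu|<\frac12$ when $L\ge\frac65$. This applies to $J_K$. If $J_{k+1}$ has its midpoint in $(-\frac12,\frac12)$ and $k\ge1$, then it contains the symmetric interval of half its length, so (5.5) applies to $J_k$.

By induction, $J_2\supset[-\frac12,\frac12]$ and

$$J_1=[b_1-2a,b_1],\qquad J_0=[b_0-a,b_0],\qquad1\le b_0\le b_1<a+\tfrac12.\tag{5.6}$$

(d) *The test function.* Put $z=1-a$, $v=\min(z,-z/2)$ and $\lambda=\frac14-v^2$. Thus $-\frac15\le z\le\frac25$ and $-\frac15\le v\le0$. Define

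$$\chi(u)=\begin{cases}0,&u\le-\frac12,\\ \frac14-u^2,&-\frac12\le u\le v,\\ \lambda,&u\ge v.\end{cases}$$

Then $0\le\chi\le\frac14$ and $0\le\chi'\le1$. Also

$$\int_{-1/2}^z(u^2-\tfrac14+\chi)\,du=0,\qquad\int_{-1/2}^z(u^2-\tfrac14+\chi)^2du=\tfrac9{80}z_+^5.\tag{5.7}$$

For $1\le b\le b_1$ let

$$\phi_b(u)=\chi(u)-\chi(u-a)1_{\{u>b-a\}}-\chi(u-2a)1_{\{u<b\}},\qquad R_b(u)=u^2+\phi_b(u).$$

Apply (5.4) to $J_0$, with $y_0=b_1-a$ and $h=\chi(\cdot-a)$. Apply it also to $J_1$, with $y_0=\min(b_1,2a-\frac12)$ and $h=\chi(\cdot-2a)$; the translates involved lie in $J_2$ by (c). Add the two inequalities and use that $\chi=\lambda$ on $[b_0-a,\infty)$. The result is

$$\lambda\int_{J_0}g\le\int\phi_{b_1}g.\tag{5.8}$$

Note that $\phi_1$ vanishes outside $[-\frac12,1]$, equals $\chi$ on $[-\frac12,z]$, and has integral $\lambda a$.

Divide $[z,1]$ into the cells $T_k=[1-2^ka,1-2^{k-1}a]$, $k\le0$. Let $\bar\sigma$ equal the mean of $R_1-\frac14$ on each cell, and let it vanish outside $[z,1]$. We verify in (f) that $\bar\sigma$ is nonnegative and nondecreasing on $[z,1]$. Granting this, and using (5.7), we have

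$$\bar\sigma=\sum_{k\le0}s_k1_{[1-2^ka,\,1]},\qquad s_k\ge0,\qquad\sum_{k\le0}s_k2^ka=\lambda a.$$

Put $\sigma=\sum_{k\le0}s_k1_{J_k}$. The left and right halves of $J_{k+1}$ both compete with $J_k$. Hence the mean of $g$ over $J_k$ is at most its mean over $J_{k+1}$, and so $\int\sigma g\le\lambda\int_{J_0}g$. By (5.8) and (5.3),

$$\text{cost}\ \ge\ \Phi(\sigma-\phi_{b_1}).\tag{5.9}$$

(e) *Elimination of the chain.* We show that

$$\Phi(\sigma-\phi_{b_1})\ \ge\ \Phi(\bar\sigma-\phi_{b_1})\ \ge\ \Phi(\bar\sigma-\phi_1).\tag{5.10}$$

Both families of intervals are nested, so $\int\sigma^2=\int\bar\sigma^2$. The first difference in (5.10) is therefore $2\int(\sigma-\bar\sigma)R_{b_1}$.

We have $R_b\le\frac12$ on $[z,\frac12]$ and $R_b\ge\frac34$ on $[1,\infty)$. Moreover $R_b$ is nondecreasing on $[\frac12,\infty)$. Indeed, its only downward jump is at $b-a<\frac12$, and $R_b'\ge2u-1$ because $\chi'(u-a)$ and $\chi'(u-2a)$ have disjoint supports. Hence $R_b(y)\ge R_b(u)$ whenever $y\ge1$ and $z\le u\le y$. Sliding $J_k$ to the left until its right end is $1$ therefore cannot increase $\int_{J_k}R_{b_1}$. This proves the first inequality.

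For the second, let $b$ increase from $1$ to $b_1$, and write $x=\chi(b-2a)$. The function $\bar\sigma-\phi_b$ changes at two places. At $u=b$ it goes from $0$ to $x$. At $u=b-a$ it goes from $y+x$ to $y$, where $y\ge-\lambda\ge-\frac14$. Since $|b-a|\le\frac12$,

$$\frac d{db}\Phi(\bar\sigma-\phi_b)=2x\{b^2-(b-a)^2+y\}\ge0$$

for almost all $b$. This proves (5.10).

The function $\psi=\bar\sigma-\phi_1$ has integral zero and vanishes outside $[-\frac12,1]$. Hence $\Phi(\psi)=\frac9{80}-\int_{-1/2}^1(\psi-u^2+\frac14)^2du$. Write $V_k(R)$ for the integral over $T_k$ of the squared deviation of $R$ from its mean on $T_k$. By (5.7), (5.9) and (5.10),

$$\Lambda_K(a)\ \ge\ \tfrac9{80}-\tfrac9{80}z_+^5-\sum_{k\le0}V_k(R_1).\tag{5.11}$$

(f) *The shape of $R_1$.* On $(z,1)$ the function $R_1$ is continuous. Its derivative is $4u-2a$ where $a-\frac12<u<a+v$, is $4u-4a$ where $2a-\frac12<u<2a+v$, and is $2u$ elsewhere. In the first region $u\ge\max(1-a,a-\frac12)\ge a/3$, and in the second $u>a$. It follows that

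$$|R_1'(u)|\le2|u|.\tag{5.12}$$

Let $m=(1+z)/2$, so that $T_0=[z,m]$. The formulas for the derivative show that $R_1$ is nondecreasing on $[m,1)$. The claim about $\bar\sigma$ in (d) thus reduces to showing that the mean of $R_1$ on $T_0$ lies between $\frac14$ and $R_1(m)$. There are three cases.

If $z\le0$, then $R_1=u^2+\frac14-z^2\le R_1(m)$ on $T_0$. Its mean is $\frac14+(1-z)(1+5z)/12\ge\frac14$.

If $0\le z\le\frac14$, then

$$R_1=u^2+\tfrac14-\tfrac14z^2\ \text{ on }(z,\tfrac12-z],\qquad R_1=2(u-\tfrac a2)^2+\tfrac12a^2-\tfrac14z^2\ \text{ on }[\tfrac12-z,m].$$

On both pieces $\frac14\le R_1\le R_1(m)$.

If $\frac14\le z\le\frac25$, then $R_1(m)=m^2\ge\frac{25}{64}$. The mean of $R_1$ on $T_0$ is

$$\tfrac1{12}(7z^2+4z+1)+\tfrac23(1-\tfrac52z)^2=\tfrac14+\tfrac14(19z^2-12z+2),$$

which lies between $0.25$ and $0.31$. This completes the verification left open in (d).

(g) *Evaluation.* We have $V_k(R_1)\le V_k(u^2)$ for all $k$. On cells in $[0,1]$ this follows from (5.12), which gives $|R_1(u)-R_1(u')|\le|u^2-u'^2|$. On $T_0$ with $z<0$, the function $R_1-u^2$ is constant.

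A cell of length $h$ has midpoint $1-\frac32h$, and for it $V_k(u^2)=\frac13h^3-h^4+\frac{34}{45}h^5$. Summing over $h=a/2,a/4,\dots$ gives

$$V(a):=\sum_{k\le0}V_k(u^2)=\frac{a^3}{21}-\frac{a^4}{15}+\frac{34a^5}{1395}.$$

On $[0.6,1.2]$ this function increases up to $a=0.936\ldots$ and then decreases. Its maximum is less than $0.0054$, while $V(0.7)<0.00443$ and $V(0.8)<0.00507$. Treating $[0.6,0.7]$, $[0.7,0.8]$ and $[0.8,1.2]$ separately, we find that $\frac9{80}z_+^5+V(a)<0.0056$. With (5.11) this proves (5.1).

Finally let $a=\frac34$. Then $R_1$ equals $2(u-\frac38)^2$ plus a constant on $T_0=[\frac14,\frac58]$, and $R_1=u^2$ on $[\frac58,1)$. Thus $V_0(R_1)=4\cdot\frac9{80}\cdot4^{-5}$, and the amount subtracted from $\frac9{80}$ in (5.11) is

$$5\cdot\tfrac9{80}\cdot4^{-5}+V(\tfrac38)<0.00193<0.018\cdot\tfrac9{80}.$$

This proves the second part of (5.2). ∎

**6. Efficiency.** We use the following theorem of Mogul'skii [9]. Suppose that $m\to\infty$, $x/m^{1/2}\to\infty$ and $x/m\to0$. Then the polygonal paths $(S_{mt}-mt)/x$ satisfy the large deviation principle in $C[-M,M]$ with speed $x^2/m$. The rate function is $\frac12\int h'^2$ for absolutely continuous $h$ with $h(0)=0$, and is infinite otherwise. Its level sets are compact.

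**THEOREM 2a.** *There is a continuous function $E$ on $(0,\infty)$ with*

$$E(2x)=E(x),\qquad0.95<E(x)\le1,\qquad E(1)<0.98<0.982<E(\tfrac43),\tag{6.1}$$

*such that the following holds. If $f$ satisfies* (i) *and* (2.1), *and if $\epsilon_n\to0$ and $n\epsilon_n^5\to\infty$, then*

$$-\log P\{|\theta_n-\theta|>\epsilon_n\}\sim E(\gamma_0\epsilon_n)\,\Gamma n\epsilon_n^5.\tag{6.2}$$

*For each $x$, $E(x)=\frac{80}9\Lambda_K(1/x)$ for all large $K$.*

PROOF. Take $\delta=\gamma_0\epsilon_n$, so that the event in (6.2) is $\{|X_n|>1\}$. Put $s_n=c_0^2n\delta^5$; then $\frac9{160}s_n=\Gamma n\epsilon_n^5$. By (3.9) and the theorem just quoted, $A_n/c_0$ satisfies the large deviation principle with speed $s_n$. The rate of a path $\int_0^tg$ is $\frac12\int_{-M}^M(g-u^2)^2$. Dividing a path by $c_0$ does not change its chains.

Consider a subsequence satisfying (4.1) with $\frac35\le a\le\frac65$. By (4.2), for every sufficiently large fixed $K$ we eventually have $P(\Omega_n^c)\le\exp(-s_n)$. Since $\Lambda_K(a)\le\frac9{80}$, this term is negligible in both bounds below.

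Use Lemma 2 with $\mathcal C=\{x:|x|\ge1\}$. By symmetry, every path in $c_0^{-1}\bigcap_N\mathcal F_N$ has rate at least $\frac12\Lambda_K(a)$. By compactness of the level sets, the least rate on $c_0^{-1}\mathcal F_N$ increases with $N$ to the least rate on the intersection. Therefore

$$\limsup s_n^{-1}\log P\{|X_n|>1\}\le-\tfrac12\Lambda_K(a).\tag{6.3}$$

For the converse, take $g$ with cost close to $\Lambda_K(a)$ and with a chain $(J_k)$ whose limit is at least $1$. By (5.5), $J_K$ is not an extreme central interval when $K$ is large. For small $\eta>0$ put

$$g_1=g-\eta\sum_{k\le K}1_{J_k}.$$

The series converges in $L^2$. If $J\ne J_k$ competes with $J_k$, then $|J\cap J_i|\le|J_k\cap J_i|$ for all $i$, with strict inequality for $i=k$. Hence $(J_k)$ is the only chain of $g_1$.

By (T), for small $t>0$ the only chain of $g_2=g_1(\cdot-t)$ has limit greater than $1$. By taking $\eta$ and then $t$ small, we make $\int_{-M}^M(g_2-u^2)^2$ as close as we please to $\int_{-M}^M(g-u^2)^2$.

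Now use Lemma 2 with $\mathcal C=[-1,1]$. The path $c_0\int_0^\cdot g_2$ lies outside some $\mathcal F_N$, and so has an open neighborhood disjoint from it. If $n\ge N$, $A_n$ lies in this neighborhood and $\Omega_n$ occurs, then $|X_n|>1$. The large deviation lower bound gives

$$\liminf s_n^{-1}\log P\{|X_n|>1\}\ge-\tfrac12\Lambda_K(a).\tag{6.4}$$

The left sides of (6.3) and (6.4) do not involve $K$, and every $a$ arises from some sequence $\epsilon_n$. Hence $\Lambda_K(a)$ is constant for large $K$. Since $\Lambda_{K+1}(a)=\Lambda_K(2a)$, this defines $E$ on $(0,\infty)$, with $E(2x)=E(x)$. The convergence holds along every sequence satisfying (4.1), so a diagonal argument shows that $E$ is continuous. Every subsequence contains one of the kind considered, which gives (6.2). Lemma 4 gives (6.1). ∎

Following Bahadur [2], we compare estimates by their error probabilities, letting first $n\to\infty$ and then $\epsilon\to0$. A diagonal argument applied to Theorem 2a gives

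$$\liminf_{\epsilon\to0}\ \liminf_{n\to\infty}\ \frac{-\log P\{|\theta_n-\theta|>\epsilon\}}{\Gamma n\epsilon^5}=\min E>0.95.\tag{6.5}$$

The next theorem shows how little room this leaves for improvement.

**THEOREM 2b.** *Let the estimates $\tilde\theta_n$ converge in probability to the mode under every density satisfying* (i) *and* (2.1). *Then, under every such density,*

$$\limsup_{\epsilon\to0}\ \limsup_{n\to\infty}\ \frac{-\log P\{|\tilde\theta_n-\theta|>\epsilon\}}{\Gamma n\epsilon^5}\le1.\tag{6.6}$$

PROOF. We use Bahadur's inequality [2], [3]. It states that if events $G_n$ determined by the first $n$ observations have probability tending to one under a density $f^*$, then

$$\liminf n^{-1}\log P_f(G_n)\ge-\int f^*\log(f^*/f).$$

Put $\epsilon'=\epsilon(1+\epsilon)$. Replace $f$ on $[\theta-\epsilon'/2,\theta+\epsilon']$ by the constant $f(\theta-\epsilon'/2)$. Add a parabolic bump of height $\epsilon^3$, supported in $(\theta+\epsilon,\theta+\epsilon')$, and call the result $f_1$.

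For small $\epsilon$, the density $f^*=f_1/\int f_1$ is unimodal and has a quadratic mode beyond $\theta+\epsilon$. Hence the inequality applies to $G_n=\{|\tilde\theta_n-\theta|>\epsilon\}$. On the altered interval

$$f_1(\theta+t)-f(\theta+t)=\tfrac12\gamma(t^2-\tfrac14\epsilon^2)+o(\epsilon^2),$$

and $\int f_1=1+O(\epsilon^3)$. Expanding the logarithm, we obtain

$$\int f^*\log\frac{f^*}f=\{1+o(1)\}\int\frac{(f_1-f)^2}{2f}+O(\epsilon^6)\sim\frac{\gamma^2}{8\gamma_0}\cdot\frac9{80}\epsilon^5=\Gamma\epsilon^5.$$

This proves (6.6). ∎

*Remarks.* Consider an estimate lying in the shortest interval of $2r_n+1$ observations. Conditions (3.8) and (3.9) of [14] imply that $r_n/n\to0$ and $r_n/\log n\to\infty$. For such an estimate the left side of (6.6) is zero.

To see this, place an interval of length $r_n/(n\gamma_0)$ at a fixed interior point of the support, more than $2\epsilon$ from $\theta$. It contains exactly $2r_n+1$ observations with probability $\exp\{-O(r_n)\}$. Given this event, a binomial tail bound and a union bound show that, with probability tending to one, no interval of that length meeting $[\theta-\epsilon,\theta+\epsilon]$ contains as many. The probability of an error exceeding $\epsilon$ is therefore $\exp\{-o(n)\}$. Iteration protects against such a small cluster, because the estimate must be misled at many scales at once.

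These comparisons concern error probabilities on the exponential scale. They say nothing about mean squared error, and further smoothness of $f$ allows other estimates to converge at faster rates.

**7. Nonexistence of a limit law.** Theorem 1 leaves open the possibility that the laws of the $\xi_a$ coincide, or differ only in scale. At a quadratic mode their tails rule this out.

**THEOREM 3.** *Assume* (i) *and* (2.1). *For every $a>0$,*

$$-\log P\{|\xi_a|>x\}\sim\tfrac9{160}c_0^2\,E(x/a)\,x^5\qquad\text{as }x\to\infty.\tag{7.1}$$

*There are no constants $\mu_n$ and $\tau_n>0$ for which $(\theta_n-\mu_n)/\tau_n$ converges in law to a nondegenerate limit.*

PROOF. Fix $a$, and take a sequence of sample sizes along which $2^{-i_n}a_n\to a$. For fixed $x$, put $\epsilon=x/(\gamma_0a_n)$. By Theorem 1,

$$P\{|\theta_n-\theta|>\epsilon\}\to P\{|\xi_a|>x\}.$$

Also $E(\gamma_0\epsilon)\to E(x/a)$ and $\Gamma n\epsilon^5=\frac9{160}c_0^2x^5$. If (7.1) failed along some sequence $x_i\to\infty$, then sample sizes $n_i$ increasing sufficiently fast would contradict (6.2). This proves (7.1).

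Suppose that a nondegenerate limit exists. By Theorem 1 and the convergence of types theorem, $\xi_{4/3}$ has the law of $s\xi_1+\mu$ for some $s>0$ and some $\mu$. Both $\xi_{4/3}$ and $\xi_1$ are symmetric, so $\mu=0$. From (7.1) and the periodicity of $E$,

$$E(\tfrac34x)=s^{-5}E(x/s)\qquad\text{for all }x>0.$$

Comparing the maxima of the two sides gives $s=1$. Taking $x=\frac43$ then gives $E(1)=E(\frac43)$, which contradicts (6.1). ∎

In particular, the half-sample mode of a normal sample has no limit distribution. By Theorem 1, its normalized laws at sample sizes $n$ and $32n$ nevertheless become indistinguishable as $n\to\infty$.
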